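# Limits on Minimizing Latency of Capacitated k-Tours

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove lower bounds for the *multiple depot capacitated k-travelling repairmen problem* (MD-CkTRP), in which vehicles of capacity $Q$ refill at their own depots and the average waiting time of the clients is to be minimized. Martin and Salavatipour gave a 25.49-approximation for unit demands and a 42.49-approximation in general. We show that the problem is NP-hard to approximate within any factor below $9/2-2\sqrt2\approx1.6716$. This holds for identical vehicles, unit demands and constant capacity, when the number of depots is part of the input. To our knowledge, only APX-hardness was known.

We also determine, to within 6.4%, the best ratio their framework can give. That framework turns a $(1/\rho,\gamma)$-flower oracle into a latency algorithm for vehicles with restricted walks. We show that if each vehicle has its own downward-closed family of loads, accessible only through such an oracle and membership tests, then every ratio below $4\gamma\rho$ requires exponentially many queries.

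**Keywords** hardness of approximation · k-travelling repairmen · capacitated · latency · group coverage

## 1 Introduction

A delivery vehicle of limited capacity must keep going home to refill, and its remaining clients wait while it does. A good route makes use of the way home by serving clients along it. We show that deciding whether a whole fleet can do this is a hard covering problem.

An instance of MD-CkTRP has $k$ vehicles of capacity $Q$ at depots $r_1,\dots,r_k$, a set $C$ of $n$ clients with positive integer demands, and a symmetric metric $d$. Distinct points may be at distance zero. A *trip* of vehicle $i$ is a walk that starts at $r_i$, and its *load* is the set of clients it serves. A trip that ends at $r_i$ is a *tour*. A *route* is a sequence of tours followed by at most one open trip, and a route made only of tours is a *flower*. A solution gives each vehicle a route so that:

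1. Every client lies in exactly one load.
2. Every load has total demand at most $Q$.

The *latency* of a client is the distance its vehicle travels before serving it. We minimize the total latency, or equivalently the average.

Martin and Salavatipour [10] treat this as a special case of the $\mathcal W_i$-*restricted* problem, where vehicle $i$ may only use trips from a family $\mathcal W_i$. Their main subroutine is the *maximum coverage problem with groups* (MCG): given sets divided into groups, choose at most one set per group so that the union is as large as possible. Our lower bounds also pass through MCG.

### 1.1 Related Work

Chekuri and Kumar [4] introduced MCG and applied it to the uncapacitated multi-depot problem, for which Post and Swamy [12] later gave an 8.497-approximation. The first constant ratios with capacities are those of [10].

The only lower bounds we know of for MD-CkTRP come from the case of one uncapacitated vehicle. That case is APX-hard [3] and is NP-hard on trees [14]. For a sense of scale, the hardness factor proved for metric TSP in [9] is $123/122$.

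We use several known ideas. Our starting point is Feige's reduction for maximum coverage [6]. Feige, Lovász and Tetali [7] combined scaled copies of such an instance to prove factor-4 hardness for min-sum set cover, and our Lemma 4 generalizes their calculation. Cohen-Addad, Karthik and Lee [5] showed, under randomized reductions, that maximum coverage stays hard at large girth. Theorem 3 is a version of their result with groups, several layers, all budgets and a deterministic reduction. Large girth was used to force canonical routes in undirected graphs by Andrews and Zhang [1]. Hiding a random solution from an oracle is a standard method in submodular optimization [11, 15].

### 1.2 Our Results

Our first result applies to all polynomial-time algorithms.

**Theorem 1** *For every $\epsilon>0$ there is a constant $Q$ such that unit-demand MD-CkTRP, with identical vehicles of capacity $Q$ and with $k$ part of the input, is NP-hard to approximate within $9/2-2\sqrt2-\epsilon$.*

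The reduction relies on each vehicle returning to its *own* depot. We lay out each set of a coverage instance as a cycle through a depot, in a graph with no other short cycles. A tour must then go all the way round a set, or retrace its steps and pay twice for every client. The capacity makes long cycles useless.

Our second result concerns the framework of [10]. A *load system* gives each vehicle $i$ a family $\mathcal L_i$ of subsets of $C$ that contains all singletons and is closed under taking subsets. The family $\mathcal W_i$ consists of all trips of vehicle $i$ whose load lies in $\mathcal L_i$. Thus trips may be shortcut and reversed freely. Capacity constraints are one example.

**Definition 1** A $(1/\rho,\gamma)$-*flower oracle* receives a vehicle $i$, a budget $B$ and weights $\theta:C\to\mathbb R_{\ge0}$. It returns a feasible flower for $i$ of length at most $\gamma B$. The clients of this flower must have at least $1/\rho$ times the weight of the clients of any feasible route for $i$ of length at most $B$.

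A *black-box algorithm* knows the metric, but learns about the load system only by *queries*: calls to the oracle, and tests of whether a given set lies in $\mathcal L_i$. It may use randomness and unlimited computation.

Placing all weight on one client shows that $\gamma\ge2$ in any nontrivial metric. Theorem 4 of [10] gives a polynomial-time black-box algorithm with ratio
$$\frac{\gamma(\tau+1)(1-e^{-1/\rho})}{2\ln(\tau)(1-\tau e^{-1/\rho})}\qquad\text{for any }1<\tau<e^{1/\rho}.$$
At $\tau=e^{1/(2\rho)}$ this equals $4\gamma\rho\cosh^2\frac1{4\rho}$, which is less than $1.064\cdot4\gamma\rho$. We show that the factor $4\gamma\rho$ is unavoidable.

**Theorem 2** *Fix $\rho\ge1$, $\gamma\ge2$ and $\epsilon>0$. There is an $\alpha>0$ such that, for infinitely many $n$, some distribution over $n$-client load systems with $(1/\rho,\gamma)$-flower oracles has the following property. Every black-box algorithm making at most $2^{\alpha n}$ queries finds a feasible $(4\gamma\rho-\epsilon)$-approximate solution with probability at most $2^{-\alpha n}$. The instances have a constant number of vehicles, all at one location, whose families $\mathcal L_i$ differ.*

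The ratio of [10] is therefore asymptotically optimal as $\rho\to\infty$. For the oracle parameters used there, the comparison is as follows.

| $(\rho,\gamma)$ | ratio in [10] | black-box lower bound |
|---|---|---|
| $(1,2)$ | 8.497 | 8 |
| $(1,6)$ | 25.49 | 24 |
| $(1,10)$ | 42.49 | 40 |

The last column limits reductions that work for every load system. It does not limit algorithms that use the special structure of a numerical capacity.

Theorem 1 rests on a structured form of MCG. An *$M$-layer instance* consists of $M$ set systems on disjoint ground sets. Every set belongs to one of $k$ groups, and the groups are common to all layers. The *incidence graph* has a node for each group, set and element, and joins each set to its group and to its elements.

**Theorem 3** *For every $\delta\in(0,1)$ there is an integer $q\ge1/\delta$ such that the following holds for all fixed $M$ and $g$. Given an $M$-layer instance with sets of size at most $q$ and an incidence graph of girth greater than $g$, it is NP-hard to distinguish between these cases:*

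- **Yes:** *in each layer, some choice of one set per group partitions the ground set.*
- **No:** *in each layer and for every $x\ge0$, any collection of at most $xk$ sets leaves at least $(e^{-x}-\delta)kq$ elements uncovered.*

We prove Theorem 3 in Section 2, Theorem 1 in Section 3, and Theorem 2 in Section 4. Section 5 gives two further consequences.

## 2 Hardness of MCG at Large Girth

A Label Cover instance is a bipartite graph $(V_1,V_2,E)$ with alphabets $\Sigma_1,\Sigma_2$ and a map $\pi_e:\Sigma_1\to\Sigma_2$ on each edge. A labelling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$.

We use the following standard consequence of the PCP theorem and parallel repetition [2, 6, 13]. For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$-fraction can. This holds for simple biregular graphs whose degrees and alphabet sizes depend only on $\eta$.

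### 2.1 The Base Instance

The first lemma is essentially that of [6, 7]. We include a proof because we need the groups and the degree bounds.

**Lemma 1** *For every $\delta\in(0,1)$ there is a $q_0$ such that the following cases are NP-hard to distinguish, for MCG instances with $k_0$ groups, $k_0q_0$ elements, sets of size exactly $q_0$, and incidence degrees bounded in terms of $\delta$:*

- *some choice of one set per group partitions the elements;*
- *for every $x\ge0$, any collection of at most $xk_0$ sets misses at least an $(e^{-x}-\delta)$-fraction of the elements.*

*Proof* Put $X=\ln(1/\delta)$. Choose $D\ge2$ so that $(1-1/D)^{Dx}\ge e^{-x}-\delta/3$ on $[0,X]$. Let $h=3DX/\delta$ and $\eta=\delta/(3D^2h^2)$. Take a Label Cover instance for this $\eta$. Replacing each vertex of $V_1$ by $D$ copies preserves its value, so assume that degrees in $V_2$ are at least $D$.

The elements are the tuples $(v,e_1,\dots,e_D,\beta)$, where $v\in V_2$, the $e_j=u_jv$ are distinct edges, and $\beta:\Sigma_2\to[D]$. Each $u\in V_1$ has a group of sets $S_{u,a}$, one for each $a\in\Sigma_1$. The set $S_{u,a}$ contains the tuple if $u_j=u$ and $\beta(\pi_{e_j}(a))=j$ for some $j$. By biregularity, each set contains exactly a $1/|V_1|$-fraction of the elements. All incidence degrees are bounded by constants.

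Suppose a labelling satisfies every edge, and take the sets corresponding to its labels. If $v$ has label $b$, each tuple at $v$ is covered exactly once, by the set of $u_{\beta(b)}$.

Now suppose the value is at most $\eta$, and take exactly $x|V_1|$ sets. We may assume $x\le X$, since otherwise there is nothing to prove. Let $L_u$ be the set of labels chosen at $u$. Draw $(v,e_1,\dots,e_D)$ uniformly. Each $u_j$ is uniform in $V_1$, so the probability that some $|L_{u_j}|$ exceeds $h$ is at most $DX/h=\delta/3$.

Say that indices $j\ne j'$ *collide* if both lists have size at most $h$ and $\pi_{e_j}(L_{u_j})$ meets $\pi_{e_{j'}}(L_{u_{j'}})$. To bound the probability of this, give each $u$ a random label from $L_u$. Let each $v$ choose a random incident edge and take the projection of a random label from the list at its other end. Empty lists give arbitrary labels. This labelling satisfies a random edge with probability at least $\Pr[j,j'\text{ collide}]/(2h^2)$. Hence some pair collides with probability at most $D^2h^2\eta=\delta/3$.

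Outside these two events the projected lists are disjoint. A random $\beta$ then leaves the tuple uncovered with probability at least $(1-1/D)^{\sum_j|L_{u_j}|}$. By Jensen's inequality, the uncovered fraction is at least $(1-1/D)^{Dx}-2\delta/3\ge e^{-x}-\delta$. □

### 2.2 Removing Short Cycles

Take $M$ copies of the instance of Lemma 1, sharing their groups but otherwise disjoint. Call this the *base*. Let $F$ bound the number of sets containing an element, and put $b=\lceil16F^2/\delta^2\rceil$ and $q=bq_0$. Note that $q$ depends only on $\delta$.

For a constant $N$ to be chosen, define the *lift* as follows.

- Each group $u$ becomes $N$ groups $(u,i)$, for $i\in[N]$.
- Each set $S$ of group $u$ becomes $N$ sets $(S,i)$, with $(S,i)$ in group $(u,i)$.
- Each element $e$ becomes $bN$ elements $(e,s,i)$, for $s\in[b]$ and $i\in[N]$.
- For each $S\ni e$ and $s\in[b]$, choose a permutation $\phi_{e,s,S}$ of $[N]$, and put $(e,s,i)$ into $(S,\phi_{e,s,S}(i))$.

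The lift has $k=k_0N$ groups, sets of size $q$, and $kq$ elements per layer.

Call the permutations of a base element $e$ *mixing* if, for every choice of subsets $A_S\subseteq[N]$, one for each $S\ni e$,
$$\bigl|\{(s,i):\phi_{e,s,S}(i)\notin A_S\text{ for all }S\ni e\}\bigr|\ \ge\ bN\Bigl(\prod_{S\ni e}\Bigl(1-\frac{|A_S|}N\Bigr)-\delta\Bigr).\tag{1}$$

**Lemma 2** *For every $N$, independent uniform permutations for $e$ are mixing with probability at least $1/2$.*

*Proof* For fixed $A_S$, the left side of (1) has mean $bN\prod_{S\ni e}(1-|A_S|/N)$. Swapping two values of one permutation changes it by at most 2. Revealing the at most $bFN$ values one at a time therefore gives a martingale with differences at most 2. By Azuma's inequality, (1) fails with probability at most $\exp(-\delta^2bN/(8F))\le e^{-2FN}$. There are at most $2^{FN}$ choices of the $A_S$. □

**Lemma 3** *For a sufficiently large constant $N$, we can choose mixing permutations for all base elements, in deterministic polynomial time, so that at most $\delta kq$ elements lie on incidence cycles of length at most $g$.*

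*Proof* Let $\Gamma$ be the incidence graph of the base with each element copied $b$ times. Its maximum degree $\Delta$ is a constant independent of $N$. A cycle of length at most $g$ through $(e,s,i)$ is the lift of one of at most $g\Delta^g$ closed walks in $\Gamma$ from $(e,s)$.

Fix such a walk, and first let all permutations be uniform. Follow its lift from $(e,s,i)$, revealing permutation values as they are needed. For the lift to be a simple cycle, its last edge must be unrevealed when we reach it, and must lead to $(e,s,i)$. This has probability at most $1/(N-g)$.

Now condition the permutations of every base element on being mixing. Different base elements remain independent, and our event involves at most $g$ of them. By Lemma 2, its probability is at most $2^g/(N-g)$. The expected number of pairs of an element and a walk that give a short cycle is thus at most
$$Mkq\cdot\frac{g(2\Delta)^g}{N-g},$$
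which is at most $\delta kq$ for a large constant $N$.

This count is a sum of polynomially many indicators. Each depends on at most $g$ independent choices, and each choice ranges over a list of constant size. The method of conditional expectations finds an outcome no worse than the mean. □

*Proof (of Theorem 3)* Take the lift from Lemma 3 and delete every element that lies on a cycle of length at most $g$. The group and set nodes induce a forest, so the girth now exceeds $g$. In the Yes case, the lifts of the sets in a base partition form the required partition.

In the No case, take at most $xk$ sets of one layer. Let $A_S$ be the set of indices $i$ for which $(S,i)$ is taken. Form a random collection $\mathcal R$ of base sets by including each $S$ independently with probability $|A_S|/N$. Then $\mathbb E|\mathcal R|\le xk_0$.

By (1), the fraction of the layer left uncovered before deletion is at least the expected fraction missed by $\mathcal R$, less $\delta$. By Lemma 1 and Jensen's inequality, this is at least
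$$\mathbb E\,e^{-|\mathcal R|/k_0}-2\delta\ \ge\ e^{-x}-2\delta.$$
Deletion loses at most another $\delta$. Running the construction with $\delta/3$ proves the theorem. □

## 3 Proof of Theorem 1

In both latency constructions, layer $j\in[M]$ has length scale $\ell_j=1/j^2$. A good solution serves the layers in the order $M,M-1,\dots,1$ and, in suitable units, spends time $\ell_j$ on layer $j$. The finishing times of the layers then sum to
$$\sum_{j=1}^M\sum_{i=j}^M\ell_i\ \le\ \sum_{j=1}^M\Bigl(\frac1j+\frac1{j^2}\Bigr)\ \le\ \ln M+3.\tag{2}$$

### 3.1 From Coverage to Latency

The next lemma describes a solution with two ways of working on layer $j$. It can spend time $\ell_jx_j$ on sets, leaving a fraction $e^{-x_j}$ unserved. It can also serve a fraction $y_j$ individually, at $\kappa$ times the ideal cost. We write $a^+=\max(a,0)$.

**Lemma 4** *Fix $\kappa>1$ and $\epsilon\in(0,1)$, let $c_\kappa=(2-\kappa^{-1/2})^2$, and let $M$ be sufficiently large. Let $\nu:(0,1]\to\mathbb R_{\ge0}$ be nonincreasing. Suppose that for each $\sigma\in(0,1]$ there are $x_j,y_j\ge0$ with*
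$$\sum_{j=1}^M\ell_j(x_j+\kappa y_j)\le\sigma\qquad\text{and}\qquad\nu(\sigma)\ge\sum_{j=1}^M(e^{-x_j}-y_j)^+-3.$$
*Then $\int_0^1\nu(\sigma)\,d\sigma\ge(c_\kappa-\epsilon)\ln M$.*

*Proof* For $z>0$ and $x,y\ge0$,
$$(e^{-x}-y)^++z(x+\kappa y)\ \ge\ zx+\min(1,\kappa z)e^{-x}\ \ge\ \psi(z),$$
where minimizing over $x$ gives
$$\psi(z)=\begin{cases}1,&z\ge1,\\ z(1-\ln z),&1/\kappa\le z\le1,\\ z(1+\ln\kappa),&z\le1/\kappa.\end{cases}$$
The function $\psi$ is nondecreasing, and
$$I:=\int_0^\infty\psi(s^{-2})\,ds=1+\Bigl(3-\frac{3+\ln\kappa}{\sqrt\kappa}\Bigr)+\frac{1+\ln\kappa}{\sqrt\kappa}=4-\frac2{\sqrt\kappa}.$$
Choose $A\ge1$ so that the integral over $[1/A,A]$ is at least $I-\epsilon/4$.

Let $\sigma\in[2A/M,1/A]$ and put $a=I/(2\sigma)$. Since $2<I<4$, we have $1/a\le1/A$ and $M/a\ge A$. Apply the first inequality to layer $j$ with $z=a^2/j^2$, and sum over $j$:
$$\begin{aligned}\nu(\sigma)+3&\ge\sum_{j=1}^M\psi(a^2/j^2)-a^2\sigma\ \ge\ a\int_{1/a}^{M/a}\psi(s^{-2})\,ds-a^2\sigma\\&\ge a(I-\epsilon/4)-a^2\sigma\ \ge\ \frac{I^2/4-\epsilon/2}{\sigma}.\end{aligned}$$
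As $I^2/4=c_\kappa$, integrating over this range of $\sigma$ gives
$$\int_0^1\nu\ \ge\ (c_\kappa-\epsilon/2)\ln\frac M{2A^2}-3,$$
which suffices for large $M$. □

### 3.2 The Routing Instance

Take an instance from Theorem 3 with $g=4qM^2$. This choice is allowed because $q$ does not depend on $g$. Each element becomes a client of unit demand. Each group $i$ becomes a depot $r_i$ with one vehicle of capacity $Q=q$. For a client or set in layer $j$, we write $\ell(\cdot)=\ell_j$.

Build a graph $H$ as follows. For each set $S$ in group $i$, add a cycle of $q+1$ new edges through $r_i$ and the elements of $S$, in any order. Pad it with new dummy vertices if $|S|<q$. Each edge of this *set cycle* has length $\ell(S)$. By the girth condition, two set cycles share at most one vertex. On the depots and clients, define the metric
$$d(u,v)=\min\{\operatorname{dist}_H(u,v),\,2q\}.$$

**Lemma 5** *Every simple cycle of $H$ of length at most $2q$ is a set cycle.*

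*Proof* Any other simple cycle splits into $m\ge2$ maximal paths, each lying on one set cycle. Consecutive paths belong to different sets, and the points where they meet are distinct clients or depots. These points and sets form a closed non-backtracking walk of length $2m$ in the incidence graph, so $2m>g$. Every edge of $H$ has length at least $1/M^2$. The cycle is therefore longer than $g/(2M^2)=2q$. □

**Lemma 6** *Let $T$ be a tour with load $X$, where $|X|\le q$. There are a collection $\mathcal A$ of sets and a subset $Y\subseteq X$ such that $X\subseteq Y\cup\bigcup\mathcal A$ and*
$$d(T)\ \ge\ q\sum_{S\in\mathcal A}\ell(S)+2\sum_{v\in Y}\ell(v).$$

*Proof* If $d(T)\ge2q$, take $\mathcal A=\emptyset$ and $Y=X$. This works because $|X|\le q$ and every $\ell(v)\le1$.

Otherwise no step of $T$ is truncated, so $T$ expands to a closed walk in $H$ of the same length. Let $H_T$ be the connected subgraph formed by its edges. By Lemma 5, all simple cycles of $H_T$ are set cycles. Let $\mathcal A$ consist of the corresponding sets, and let $Y$ consist of the clients of $X$ on none of these cycles. The cycles are edge-disjoint, so they account for the first sum.

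Root a spanning tree of $H_T$ at the depot of $T$, and assign to each $v\in Y$ its parent edge. These edges are distinct, and the edge of $v$ has length $\ell(v)$. It lies on no cycle of $H_T$, because $v$ does not. It is therefore a bridge, and the closed walk crosses it at least twice. This accounts for the second sum. □

### 3.3 Analysis

*Proof (of Theorem 1)* Assume $\epsilon<1$. Take $M$ large and $\delta=1/M$, so that $q\ge M$.

In the Yes case, each vehicle follows the cycles of its $M$ chosen sets, starting with layer $M$. A layer has at most $kq$ clients. By (2), the total latency is at most
$$kq(q+1)(\ln M+3).\tag{3}$$

In the No case, fix any solution. Let $kq\,\nu(\sigma)$ be the number of clients with latency greater than $q\sigma$. The tours completed by time $q\sigma$ have total length at most $kq\sigma$. Apply Lemma 6 to each of them. Let $kx_j$ be the number of layer-$j$ sets in the resulting collections $\mathcal A$, and let $kq\,y_j$ be the number of layer-$j$ clients in the resulting sets $Y$. Summing the lemma over these tours gives
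$$\sum_j\ell_j(x_j+2y_j)\le\sigma.$$

By Theorem 3, the completed tours leave at least $kq\bigl((e^{-x_j}-y_j)^+-\delta\bigr)$ clients of layer $j$ unserved. Each vehicle has started at most one further trip, and these trips serve at most $kq$ clients in all. Hence
$$\nu(\sigma)\ge\sum_j(e^{-x_j}-y_j)^+-2.$$
By Lemma 4 with $\kappa=2$ and error $\epsilon/2$, the total latency is at least
$$kq^2\int_0^1\nu(\sigma)\,d\sigma\ \ge\ kq^2(c_2-\epsilon/2)\ln M.\tag{4}$$

We have $c_2=(2-1/\sqrt2)^2=9/2-2\sqrt2$. For a sufficiently large constant $M$, the ratio of (4) to (3) exceeds $c_2-\epsilon$. □

## 4 Flower Oracles and Proof of Theorem 2

We give each vehicle a secret set of clients that it can serve without ever refilling. All vehicles also share a family of public loads. These are just good enough for the oracle to use in its answers, so the queries do not reveal the secret sets.

An oracle for a smaller $\rho$ is also an oracle for a larger one, so we may assume that $\rho$ is rational. Let $M$ be large, and choose $\delta\le1/(\gamma\rho M^2)$ with $1/\delta$ an integer. Put
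$$k=\frac{32}{\delta^2},\qquad p=\frac1{\rho k},\qquad w=\frac{\delta N}k.$$
Here $N$ tends to infinity through values for which all the set sizes below are integers. Every other parameter is fixed independently of $N$.

**The metric.** Each of the $M$ layers has $M$ *clusters*, and a cluster consists of $N$ clients at one point. Thus $n=M^2N$. All $k$ vehicles start at a point $r$. Join $r$ to each cluster of layer $j$ by an edge of length $\gamma\ell_j/2$. Join every two clusters of layer $j$ by an edge of length $\ell_j$, and take shortest-path distances.

Write $\ell(K)=\ell_j$ for a cluster $K$ of layer $j$. Since $\gamma\ge2$, entering $K$ from any other location costs at least $\ell(K)$. A direct tour to $K$ costs $\gamma\ell(K)$, and no tour visiting $K$ costs less.

**The blocks.** Let $D$ be a large constant such that $m=D/p$ is an integer. Label the clients of each cluster by the $D$-subsets of $[m]$, using every label equally often. For each $a\in[m]$, the clients of the cluster whose label contains $a$ form a *block*. A block has $pN$ clients, and each client lies in a $p$-fraction of the blocks of its cluster. If $D$ is large enough, then
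$$\text{any }h\text{ blocks of a cluster miss at least }(e^{-ph}-\delta)N\text{ of its clients.}\tag{5}$$

To see this, we may assume $x=ph\le\ln(1/\delta)$. The missed fraction is at least
$$\prod_{a=0}^{D-1}\Bigl(1-\frac h{m-a}\Bigr)\ \ge\ \Bigl(1-\frac x{D(1-p)}\Bigr)^D.$$
As $D$ grows, the right side tends to $e^{-x/(1-p)}$, uniformly on this range of $x$. This limit is at least $e^{-x}-p\ge e^{-x}-\delta/2$.

**The loads.** A load is *public* if it consists of a subset of one block together with at most $w$ *extra* clients from each cluster. Assign each client to a uniformly random vehicle, independently, and let $P_i$ be the set assigned to vehicle $i$. The family $\mathcal L_i$ consists of the public loads and all subsets of $P_i$. A trip, flower or solution is public if all its loads are.

**The oracle.** For each query $(i,B,\theta)$, fix a public flower of maximum weight among those of length at most $\gamma B$. This choice does not depend on the sets $P_i$. The oracle returns this flower whenever it is a valid answer. Otherwise it closes an optimal route into a flower, which has length at most $2B\le\gamma B$. So the oracle always satisfies Definition 1.

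### 4.1 Public Answers Suffice

Fix a vehicle $i$ and weights $\theta$, and write $P=P_i$. In a cluster $K$, let $T$ consist of the $\delta N/4$ heaviest clients, with ties broken in a fixed order. Let $\lambda$ be the least weight in $T$. Call $P$ *typical for $\theta$* if, in every cluster $K$,
$$|P\cap K|\le\frac{2N}k,\qquad|P\cap T|\le\frac w2,\qquad\theta(P\cap(K\setminus T))\le\frac{\theta(K\setminus T)}k+\frac{\lambda w}4.\tag{6}$$

The three left sides have means $N/k$, $w/4$ and $\theta(K\setminus T)/k$. The summands of the third lie in $[0,\lambda]$. By Hoeffding's inequality, $P$ is typical with probability $1-e^{-\Omega(N)}$, where the implied constant does not depend on $\theta$.

**Lemma 7** *Let $P$ be typical for $\theta$, let $K$ be a cluster, and let $U\subseteq K$ satisfy $|U|\le\delta N/8$. Then some public load $X\subseteq K$ has*
$$\theta(X\setminus U)\ge\theta((P\cap K)\setminus U)/\rho.$$

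*Proof* As extra clients, take $P\cap T$ together with $w/2$ clients of $T\setminus(U\cup P)$. The latter exist because $\delta N/4-\delta N/8-w/2\ge w/2$. By (6), this uses at most $w$ extra clients.

Add the block with the most weight in $K\setminus(T\cup U)$. By averaging over the blocks, that weight is at least
$$p\bigl(\theta(K\setminus T)-\lambda|U|\bigr)\ \ge\ \frac1\rho\Bigl(\frac{\theta(K\setminus T)}k-\frac{\lambda w}8\Bigr).$$
Since $\rho\ge1$, the resulting load $X$ satisfies
$$\rho\,\theta(X\setminus U)\ \ge\ \theta((P\cap T)\setminus U)+\frac{\lambda w}2+\frac{\theta(K\setminus T)}k-\frac{\lambda w}8.$$
By the last inequality of (6), the right side is at least $\theta((P\cap K)\setminus U)$. □

**Lemma 8** *If $P_i$ is typical for $\theta$, then for every $B$ the oracle answers $(i,B,\theta)$ with its fixed public flower.*

*Proof* Take any feasible route for $i$ of length at most $B$. We construct a public flower of length at most $\gamma B$ with at least $1/\rho$ times its weight.

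Let $U$ be the union of the route's public loads, and let $\mathcal K$ be the set of clusters visited by its other trips. The route has weight at most
$$\theta(U)+\sum_{K\in\mathcal K}\theta((P_i\cap K)\setminus U).\tag{7}$$

Keep all the public trips. If one is open, close it. For each one that was already closed, add a second run through the same locations, with a load to be chosen. Together these cost at most twice the length of the public trips.

Also add one direct tour to each $K\in\mathcal K$. These cost $\gamma\sum_{K\in\mathcal K}\ell(K)$, which is at most $\gamma$ times the length of the non-public trips. The whole flower therefore has length at most $\gamma B$.

It remains to choose the new loads. Consider $K\in\mathcal K$.

- If at least $2/\delta$ of the route's closed public trips visit $K$, their second runs can take $(2/\delta)w=2N/k$ extra clients there. By (6), they can serve all of $P_i\cap K$. The allowance of extra clients is per cluster, so these choices do not conflict.
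- Otherwise at most $2/\delta$ public trips visit $K$, counting the open one. Then $|U\cap K|\le(2/\delta)(pN+w)\le4N/(\delta k)=\delta N/8$. Give the direct tour to $K$ the load from Lemma 7.

In both cases we gain weight at least $\theta((P_i\cap K)\setminus U)/\rho$ in $K\setminus U$. After shortcutting repeated clients, the flower has at least $1/\rho$ times the weight (7). □

### 4.2 Public Solutions Are Slow

**Lemma 9** *Fix $\epsilon'\in(0,1)$. For sufficiently large $M$, every public solution has total latency at least $\gamma\rho M^2N(4-\epsilon')\ln M$.*

*Proof* Fix a division of each load into its block part and its extra clients. For $\sigma\in(0,1]$, put $t=\gamma\rho M\sigma$. Let $MN\nu(\sigma)$ be the number of clients with latency greater than $t$.

Let $h_K$ count the tours completed by time $t$ whose block part is nonempty and lies in $K$. Put
$$x_j=\frac pM\sum_{K\text{ in layer }j}h_K.$$
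Each tour counted by $h_K$ has length at least $\gamma\ell(K)$, so
$$\sum_j\ell_jx_j\ \le\ \frac pM\cdot\frac{kt}\gamma\ =\ \sigma.$$
By (5) and convexity, the blocks of these tours miss at least $MN(e^{-x_j}-\delta)$ clients of layer $j$.

A missed client can be served by time $t$ in two ways. It may be in the block part of an unfinished trip, which accounts for at most $kpN\le MN$ clients. Or it may be an extra client. Each vehicle enters clusters at most $tM^2$ times by time $t$, so extra clients account for at most
$$kwtM^2\le\delta\gamma\rho M^3N\le MN.$$

Since $M\delta\le1$, we obtain $\nu(\sigma)\ge\sum_je^{-x_j}-3$. Apply Lemma 4 with all $y_j=0$, with error $\epsilon'/2$, and with $\kappa$ so large that $c_\kappa\ge4-\epsilon'/2$. The total latency is at least $MN\cdot\gamma\rho M\int_0^1\nu$, which gives the claim. □

*Proof (of Theorem 2)* Vehicle $i$ can serve $P_i$ in a single trip that visits the layers in the order $M,\dots,1$. It spends at most $(M+\gamma)\ell_j$ on layer $j$, including travel from and to $r$. By (2),
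$$OPT\le MN(M+\gamma)(\ln M+3).$$
By Lemma 9, for large $M$ every public solution costs more than $(4\gamma\rho-\epsilon)\,OPT$.

Fix the random bits of a black-box algorithm. Simulate it for up to $2^{\alpha n}$ queries, answering each oracle call with the fixed public flower and accepting exactly the public loads in membership tests. This simulation is independent of the sets $P_i$.

By Lemma 8, each simulated oracle answer differs from the true one with probability $e^{-\Omega(N)}$. A non-public load has more than $w$ clients, so it lies in a given $\mathcal L_i$ with probability at most $k^{-w}=e^{-\Omega(N)}$. This bounds the error probability of each membership answer. It also bounds the probability that the simulated output is feasible, if that output is not public.

Since $n=M^2N$, a union bound shows the following for small enough $\alpha$ and large $N$. With probability at least $1-2^{-\alpha n}$, the true run equals the simulation and its output is public or infeasible. Averaging over the random bits completes the proof. □

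## 5 Extensions

Each construction also gives a bound when restricted to one layer.

In *multi-depot capacitated vehicle routing*, all clients must be served by tours that return to their starting depots, and the total length is minimized. The unit-demand case is known to be APX-hard and to have constant-factor approximations; see [8].

**Corollary 1** *For every $\epsilon>0$ there is a constant capacity for which unit-demand multi-depot capacitated vehicle routing, with the number of depots part of the input, is NP-hard to approximate within $1+\ln2-\epsilon$.*

*Proof* Use the instance of Section 3.2 with $M=1$ and small $\delta$. In the Yes case the cost is at most $k(q+1)\le kq(1+\delta)$. In the No case, apply Lemma 6 to all tours of a solution, obtaining $xk$ sets and $ykq$ individually served clients. Every client is served, so $y\ge e^{-x}-\delta$. The cost is therefore at least
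$$kq(x+2e^{-x}-2\delta)\ge kq(1+\ln2-2\delta).\qquad\square$$

Theorem 3 of [10] gives a $(1-e^{-1/\rho})$-approximation for MCG from a weighted $(1/\rho)$-approximate oracle for each group. For $\rho=1$ this ratio is optimal unless P = NP [6]. In the query model it is optimal for every $\rho$.

**Corollary 2** *Fix $\rho\ge1$ and $\epsilon>0$. If the groups are accessible only through such an oracle and membership tests, then finding a $(1-e^{-1/\rho}+\epsilon)$-approximation to MCG with constant probability requires exponentially many queries in the number of elements.*

*Proof* Again assume that $\rho$ is rational. Take one cluster from Section 4, and let group $i$ consist of the members of $\mathcal L_i$ inside it. The optimum is $N$. By Lemma 7 with $U=\emptyset$, the heaviest public load is a valid answer to any fixed query with probability $1-e^{-\Omega(N)}$. The simulation argument above then confines the algorithm to public loads. By (5), $k$ such loads cover at most
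$$(1-e^{-kp}+\delta)N+kw=(1-e^{-1/\rho}+2\delta)N$$
elements. Take $\delta<\epsilon/2$. □

## 6 Concluding Remarks

For load systems, the best black-box ratio lies between $4\gamma\rho$ and $4\gamma\rho\cosh^2\frac1{4\rho}$. A substantial improvement on [10] must therefore come from better oracles, or from using more about the vehicles than an oracle reveals.

For MD-CkTRP itself, a wide gap remains above our bound of $9/2-2\sqrt2$, and we do not claim that this bound is tight. The reduction needs many depots and the rule that each vehicle refills at its own. It would be interesting to know whether a comparable bound holds with one depot, or without capacities.
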